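# A short proof of the phase criterion for Topology Learning of Networked Linear Dynamical Systems with Cyclostationary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse power spectral density of a networked linear system shows the true edges of the network together with spurious edges between strict spouses. For complex-valued networks with cyclostationary inputs, Doddi, Deka and Salapaka distinguish the two by a criterion: outside a null set of parameters, the eigenvalues of a block of the inverse density have constant phase exactly for strict spouses. This article gives a short, self-contained proof. One direction is a similarity to a positive definite matrix. The other counts the roots of one polynomial, and shows that at most $2T$ values of a link parameter are exceptional, where $T$ is the period. In the second part, their recovery results for trees with latent nodes are derived from a single rule about paths. Examples mark the limits of the criterion.

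## 1 INTRODUCTION

Power grids, buildings and climate systems are commonly modeled as agents coupled through a graph, and their inputs often follow daily or seasonal cycles. Passive topology learning asks for this graph, given only the recorded states.

For stationary inputs, Materassi and Salapaka [3] showed that the multivariate Wiener filter is supported on the moral graph. Besides the true edges, this graph joins nodes that merely share a child. Talukdar et al. [5] removed these spurious edges by a phase test. For cyclostationary inputs, the moral graph was obtained in [4], and a pruning rule for nonnegative gains in [2]. Bidirected trees were treated by graph separation in [6], and with latent nodes in [7].

Doddi, Deka and Salapaka [1] extended this work to complex-valued links. Their main theorem is the criterion stated in the abstract (Theorems 3.2–3.4, in the numbering of the earlier version of [1]). Their proof consists of a polyphase expansion of the lifted filters, two computations for strict spouses, and a sketch of the converse. The sketch subtracts eigenvalue phases across a matrix sum, which is not valid in general, and then asserts that the resulting constraint defines a null set. We know of no later proof.

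**Contribution:** The proof given here has three steps and uses no result of [1].

1. The polyphase expansion is replaced by the classical fact that lifted filters share a basis of eigenvectors (see [8]).
2. One computation treats strict spouses with one or several common children (Theorem 1). The positivity idea behind it is from [1, 2, 5].
3. For the converse we take determinants. The input spectrum then enters the leading coefficient only as a positive factor, and a root count finishes the proof (Theorem 2 and Corollary 3).

For latent trees, one path rule replaces the five-part lemma and the seven-case separation argument of [1]. It also gives the direction of the separation theorem that is not proved there.

The statement in [1] needs care in two places. First, the converse is false if only the gain of a static link may vary. We prove it for the gains of finite impulse response (FIR) and Tustin links with nontrivial dynamics, and for arbitrary links when one more filter coefficient varies. Second, the proof in [1] treats the link ratios at several common children as constants. If their moduli may depend on frequency in unrelated ways, the eigenvalue statement is false (Example 3). Theorem 4 recovers the topology in that case too.

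Section 2 sets up the model and Section 3 proves the criterion. Section 4 treats latent nodes, Section 5 contains the examples, and Section 6 concludes.

**Notation:**
$A'$, $A^*$: transpose and conjugate transpose.
$A\succ0$, $A\succeq0$: Hermitian positive definite, semidefinite.
$\iota$: the imaginary unit. $\Im$: imaginary part.
$\mathsf h(\nu)=\sum_n h(n)z^{-n}$ with $z=e^{\iota\nu}$: frequency response of a filter $h$.
$A_{ji}$: the $(j,i)$ block, of size $T\times T$, of $A$.

## 2 Linear Dynamical System with cyclostationary inputs

Consider the complex-valued network

$$x_i=\sum_{j\ne i}h_{ij}*x_j+e_i,\qquad i\in\mathcal V, \tag{1}$$

on a finite node set $\mathcal V$. The inputs $e_i$ are mutually uncorrelated and wide sense cyclostationary with a common period $T$. The impulse responses are absolutely summable. A nonzero $h_{ij}$ is a *link* from $j$ to its *child* $i$. The frequency response of each link is assumed nonzero almost everywhere (a.e.), which is automatic for rational filters.

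The *topology* $\mathcal{G_T}$ joins two nodes, called *neighbors*, when there is a link between them in either direction. Two nodes are *strict spouses* if they have a common child and are not neighbors.

The lifted processes $X_i(k)=[x_i(kT),\dots,x_i(kT+T-1)]'$ and $E_i(k)$, defined likewise, are wide sense stationary [9]. A scalar filter $h$ commutes with the shift by $T$. It therefore acts on lifted sequences as a time-invariant $T\times T$ filter, with frequency response $\mathsf H(\omega)$. Put

$$u_\nu=T^{-1/2}[1,e^{\iota\nu},\dots,e^{\iota(T-1)\nu}]'.$$

The filter multiplies the sequence $e^{\iota\nu n}$ by $\mathsf h(\nu)$, and the lift of this sequence is $\sqrt T\,e^{\iota T\nu k}u_\nu$. Hence

$$\mathsf H(T\nu)\,u_\nu=\mathsf h(\nu)\,u_\nu. \tag{2}$$

The $T$ vectors $u_\nu$ with $T\nu\equiv\omega \pmod{2\pi}$ form an orthonormal basis, which diagonalizes every lifted filter at frequency $\omega$. In particular,

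$$\det\mathsf H(\omega)=\prod_{T\nu\equiv\omega}\mathsf h(\nu), \tag{3}$$

so lifted links are invertible a.e. Relation (2) replaces the formula for $\mathsf H$ in [1, 2], which gives a matrix of rank one even for the identity filter.

The lifted network is $X=\mathbb HX+E$. As in [1], it is assumed *well-posed and topologically detectable*: for a.e. $\omega$, the matrix $I-\mathbb H$ is invertible and $Q_k:=\Phi_{E_k}^{-1}\succ0$, where $\Phi$ denotes power spectral density. Then

$$K:=\Phi_X^{-1}=(I-\mathbb H)^*\operatorname{diag}(Q_k)(I-\mathbb H),$$

and for $i\neq j$,

$$K_{ji}=-Q_j\mathsf H_{ji}-\mathsf H_{ij}^*Q_i+\sum_{k\ne i,j}\mathsf H_{kj}^*Q_k\mathsf H_{ki}. \tag{4}$$

When links are varied below, the inputs stay fixed and $K$ denotes this product. It equals $\Phi_X^{-1}$ whenever the varied network is well-posed.

## 3 Learning $\mathcal{G_T}$ when every node is observed

*The task is to determine $\mathcal{G_T}$ from $K$. The network may contain directed cycles.*

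A matrix function has *constant phase* if, for a.e. $\omega$, its eigenvalues are nonzero and can be listed with phases $\theta_1,\dots,\theta_T$ that do not depend on $\omega$.

A scalar function of frequency is *rotating* if no line through the origin of $\mathbb C$ contains its values at a.e. frequency. A matrix function with a rotating determinant cannot have constant phase. A filter $g$ is called rotating if the determinant (3) of its lift $\mathsf G$ is rotating. Appendix A shows that nonconstant causal FIR filters and the stable Tustin links of [1] are rotating.

### 3.1 Separating strict spouses from neighbors

**Assumption 1.** For each pair of strict spouses $i,j$, there are an angle $\theta$, constants $r_k>0$ and a function $\rho(\nu)>0$ such that

$$\mathsf h_{ki}=e^{\iota\theta}r_k\,\rho\,\mathsf h_{kj}\quad\text{for every common child }k.$$

This covers both settings of [1]. In the first there is one common child, and the ratio $\mathsf h_{ki}/\mathsf h_{kj}$ has constant phase. In the second there are several common children, with ratios $r_ke^{\iota\theta}$.

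**Theorem 1.** *Under Assumption 1, let $i,j$ be strict spouses. At every frequency where (4) holds, all eigenvalues of $K_{ji}$ lie on the ray $e^{\iota\theta}[0,\infty)$. They are nonzero a.e., so $K_{ji}$ has constant phase.*

**PROOF.** Define $R(\omega)\succ0$ by $Ru_\nu=\rho(\nu)u_\nu$ for $T\nu\equiv\omega$. By (2), $\mathsf H_{ki}=e^{\iota\theta}r_k\mathsf H_{kj}R$ for each common child $k$. So (4) becomes

$$K_{ji}=e^{\iota\theta}PR,\qquad P=\sum_k r_k\mathsf H_{kj}^*Q_k\mathsf H_{kj}\succeq0,$$

with the sum over common children. The matrix $PR$ is similar to $R^{1/2}PR^{1/2}\succeq0$, and $P\succ0$ a.e. ∎

The converse needs no assumption on the graph or on the other links.

**Theorem 2.** *Let $i\ne j$, let $g$ be a rotating filter, and replace $h_{ji}$ by $h_{ji}+tg$. For all but at most $2T$ real values of $t$, the function $\det K_{ji}$ is rotating, and so $K_{ji}$ does not have constant phase.*

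**PROOF.** By (4), $K_{ji}=tA+B$, where $A=-Q_j\mathsf G$ and $B$ does not depend on $t$. Since $\det Q_j>0$, the function $\det A$ is rotating.

Suppose that $2T+1$ values of $t$ are exceptional. Off one null set of frequencies, each of the corresponding determinants stays on a line through the origin. Choose $\omega_1,\omega_2$ off this set with $\det A(\omega_1)\overline{\det A(\omega_2)}\notin\mathbb R$. The real polynomial

$$p(t)=\Im\Big[\det\big(tA(\omega_1)+B(\omega_1)\big)\;\overline{\det\big(tA(\omega_2)+B(\omega_2)\big)}\Big]$$

has degree exactly $2T$, yet it vanishes at all $2T+1$ values. This is a contradiction. ∎

The exceptional parameters form a closed set, as one sees by passing to a convergent subsequence of lines. Fubini's theorem therefore turns Theorem 2 into statements about measure. For example, if $h_{ji}=bg$ with $g$ rotating, the exceptional gains $b\in\mathbb C$ meet each horizontal line in at most $2T$ points, so they have measure zero. This is the converse in [1], with the link gain as parameter, as in its earlier version.

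To obtain an equivalence, the parameters should vary within the class where Assumption 1 holds. Place the given network in the family

$$\mathsf h_{ji}\ \longmapsto\ \gamma_{ji}\,(s_j+t_jz^{-1})\,\mathsf h_{ji},\qquad \gamma_{ji}>0,\quad (s_j,t_j)\in\mathbb R^2\setminus\{0\}. \tag{5}$$

Each ratio $\mathsf h_{ki}/\mathsf h_{kj}$ changes by a positive constant, so the graph and Assumption 1 are preserved.

**Corollary 3 (the phase criterion).** *Let Assumption 1 hold. For almost every choice of the parameters in (5), and all $i\ne j$,*

$$K_{ji}\text{ has constant phase}\iff i,j\text{ are strict spouses}.$$

*The edges of $\mathcal{G_T}$ are then exactly the pairs whose block is neither zero nor of constant phase. If the links are rotating, the same holds for almost all gains $\gamma$ with $(s_j,t_j)=(1,0)$ fixed.*

**PROOF.** Theorem 1 covers strict spouses, and (4) gives $K_{ji}=0$ for all other non-neighbors. Let $i,j$ be neighbors. Since $K_{ij}=K_{ji}^*$, we may assume $h_{ji}\ne0$. The parameters $\gamma_{ji},s_j,t_j$ enter (4) only through this link.

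By (3), a factor $z^{-1}$ multiplies the lifted determinant by $(-1)^{T-1}e^{-\iota\omega}$. Hence at least one of $\mathsf h_{ji}$ and $z^{-1}\mathsf h_{ji}$ is rotating. Apply Theorem 2 to $s_j$ or $t_j$ accordingly, and use Fubini's theorem. For the last assertion, apply Theorem 2 to $\gamma_{ji}$. ∎

This completes the proof of the main theorem.

### 3.2 Relaxing Assumption 1

The widest reading of the hypotheses of [1] gives each common child its own modulus.

**Assumption 2.** For each pair of strict spouses $i,j$, there are an angle $\theta$ and functions $\rho_k(\nu)>0$ such that $\mathsf h_{ki}=e^{\iota\theta}\rho_k\mathsf h_{kj}$ for every common child $k$.

The eigenvalues may now fail to have constant phase (Example 3). They can be replaced by the scalar

$$\kappa_{ji}(\nu)=u_\nu^*K_{ji}(T\nu)u_\nu .$$

**Theorem 4.** *Under Assumption 2, $\kappa_{ji}$ has constant phase $\theta$ for strict spouses. Corollary 3 holds with $\kappa_{ji}$ in place of $K_{ji}$, where a link now counts as rotating if its scalar frequency response is rotating.*

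**PROOF.** Put $q_k(\nu)=u_\nu^*Q_k(T\nu)u_\nu>0$. By (2) and (4),

$$\kappa_{ji}=-q_j\mathsf h_{ji}-\overline{\mathsf h_{ij}}\,q_i+\sum_{k\neq i,j}\overline{\mathsf h_{kj}}\,q_k\mathsf h_{ki}.$$

For strict spouses this equals $e^{\iota\theta}\sum_kq_k\rho_k|\mathsf h_{kj}|^2$, summed over common children. The display is (4) with $T=1$, and (5) preserves Assumption 2. So the proofs of Theorem 2 and Corollary 3 apply to the remaining pairs. ∎

### 3.3 Connection with the multivariate Wiener filter

The algorithm of [1] works with the Wiener filter blocks $W_{ji}=-K_{jj}^{-1}K_{ji}$, where $K_{jj}\succ0$. Their determinants are nonzero real multiples of $\det K_{ji}$. Thus, in the setting of Corollary 3, $i,j$ are neighbors exactly when $\det W_{ji}$ is rotating.

If $\rho\equiv1$, strict spouses have $W_{ji}=-e^{\iota\theta}K_{jj}^{-1}P$. The similarity used in Theorem 1 shows that its eigenvalues have phase $\theta+\pi$, so Corollary 3 holds as stated for $W_{ji}$.

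## 4 Topology Learning with Latent nodes

Split $\mathcal V$ into observed nodes $\mathcal V_o$ and a nonempty set $\mathcal V_h$ of hidden nodes. As in [1], a common period $T$ of all inputs is available. Let $J$ be the inverse of the spectral density of the lifted observed processes.

*The task is to determine $\mathcal{G_T}$, including its hidden nodes, from $J$.* The structural assumptions are those of [1, 7].

**Assumption 3.** The topology is a tree and each edge carries links in both directions. Each hidden node is at least four hops from every other hidden node and at least three hops from every leaf.

Let $\mathcal G_c$ be the graph on $\mathcal V_o$ in which $i\sim j$ when $J_{ij}$ is not a.e. zero. Call a tree path between observed nodes *open* if **no two consecutive interior nodes are both observed**. This is a form of d-connection [10]. Write $o$ for observed and $h$ for hidden. By Assumption 3, the interior of an open path is empty or reads $o$, $h$, $oh$, $ho$ or $oho$.

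**Lemma 5.** *Under Assumption 3, if $i\sim j$, then the path from $i$ to $j$ is open, and so has at most four edges. For each choice of $(s,t)$ in (5), the converse holds for almost all gains $\gamma$.*

**PROOF.** By (4), $K$ vanishes between nodes more than two hops apart. Its hidden part is therefore block diagonal, and the Schur complement formula gives

$$J_{ij}=K_{ij}-\sum_{l\in\mathcal V_h}K_{il}K_{ll}^{-1}K_{lj}. \tag{6}$$

Paths with at most two edges are open. If $i\sim j$ are farther apart, (6) gives a hidden $l$ within two hops of both. They lie in different branches at $l$, since otherwise they would be within two hops of each other. So the path passes through $l$ and is open.

For the converse we use the standard argument for generic faithfulness [11]. Fix an open path, and a frequency at which all $Q_k\succ0$ and all links are invertible. Since $K_{ll}\succeq Q_l\succ0$, the right side of (6) is a rational function defined for all real gains.

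Give gain 1 to one link on each edge of the path, directed into the observed interior nodes and out of the hidden one, as in $i\to p\leftarrow l\to q\leftarrow j$. For a single edge choose either direction. Give gain 0 to all other links. Then exactly one term of (6) survives, and it is a product of invertible matrices. The rational function is thus not identically zero, so it vanishes only on a null set of gains. This holds at a.e. frequency, and Fubini's theorem completes the proof. ∎

### 4.1 Reconstructing $\mathcal{G_T}$ from $\mathcal G_c$

**Theorem 6.** *Let Assumption 3 hold, and exclude the null set of Lemma 5.*

*(a) Deleting two observed nodes $a,b$ disconnects $\mathcal G_c$ if and only if $a-b$ is a tree edge between non-leaf nodes.*

*(b) Let Assumption 1 hold as well, and exclude the null set of Corollary 3. For a leaf $i$ and an observed $j\neq i$, the block $J_{ij}$ has constant phase if and only if $j$ is two hops from $i$.*

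*(c) Let $c,d$ lie in different components of $\mathcal{G_T}-\mathcal V_h$. They have a common hidden neighbor if and only if $\{a,c,d,b\}$ is a clique of $\mathcal G_c$ for all observed tree neighbors $a$ of $c$ and $b$ of $d$.*

**PROOF.** (a) Let $a-b$ be such an edge. Each side of it contains a leaf, which is observed and differs from $a,b$. Any path between the two sides with ends outside $\{a,b\}$ has $a,b$ as consecutive interior nodes. So no edge of $\mathcal G_c-\{a,b\}$ joins the two sides.

If $a-b$ is not such an edge, then $a,b$ are never consecutive interior nodes of a tree path. Take the path between any two other observed nodes, and delete from it $a$, $b$ and the hidden nodes. Successive survivors are joined by open subpaths, so the survivors form a path in $\mathcal G_c-\{a,b\}$.

(b) A leaf is at least three hops from every hidden node, so (6) gives $J_{ij}=K_{ij}$. In a bidirected tree the strict spouses are the pairs at distance two. Apply Corollary 3.

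(c) If $l$ is a common hidden neighbor, then every subpath of $a-c-l-d-b$ with observed ends is open.

Conversely, assume the clique condition. Every observed node has an observed neighbor by Assumption 3, so the condition is not vacuous and $c\sim d$. The path from $c$ to $d$ is thus open, and it contains exactly one hidden node $l$. Suppose it begins $c-p-l$. Then $c$ is not a leaf, so it has a neighbor $a\ne p$. This node is three hops from $l$, hence observed. The path from $a$ to $d$ has $c,p$ as consecutive interior nodes, which contradicts $a\sim d$. So $c$ is a neighbor of $l$, and by symmetry so is $d$. ∎

These tests determine the tree. Every observed non-leaf node has an observed non-leaf neighbor: if it is adjacent to a hidden node, take any other neighbor, and otherwise take the next node toward a hidden one. So (a) finds all observed non-leaf nodes and the edges among them.

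The remaining observed nodes are the leaves. For a leaf $i$ we have $J_{ij}=K_{ij}$, so its neighbor is the unique $j\ne i$ whose block is neither zero nor of constant phase.

Finally, each hidden node has at least two neighbors, all observed, and each observed node has at most one hidden neighbor. The pairs found by (c) therefore form disjoint cliques, one for each hidden node.

## 5 Results on the limits of the criterion

*Example 1: the gain of a static link is not enough.* Take $T=1$ and two nodes with the single link $\mathsf h_{21}=b$. Then $K_{21}=-bQ_2$ has constant phase for every $b\ne0$. So the gains-only form of Corollary 3 needs a condition on the links.

*Example 2: one common child is not enough.* Take $T=1$ and the two links $\mathsf h_{ki}=1$ and $\mathsf h_{kj}=z^{-1}$. Then $K_{ji}=e^{\iota\omega}Q_k$ is rotating. So the constant phase of the ratio, which the one-child proof in [1] uses, has to be a hypothesis.

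*Example 3: Assumption 2 is not enough for eigenvalues.* Take $T=2$ and four nodes $i,j,+,-$, with the causal FIR links

$$\mathsf h_{\pm j}=z^{-1},\qquad \mathsf h_{\pm i}=z^{-1}(2\pm\cos\nu).$$

The nodes $i,j$ are strict spouses, and Assumption 2 holds with $\theta=0$. Let all inputs be white, and let $e_\pm(n)$ have variance $1/(2\pm(-1)^n)$. Put $c=\cos(\omega/2)$, and let $Z$ be the lift of $z^{-1}$, which is unitary. In the basis $u_{\omega/2},u_{\omega/2+\pi}$,

$$ZK_{ji}Z^*=\sum_\pm\begin{bmatrix}2&\pm1\\ \pm1&2\end{bmatrix}\begin{bmatrix}2\pm c&0\\0&2\mp c\end{bmatrix}=\begin{bmatrix}8&-2c\\2c&8\end{bmatrix}.$$

The eigenvalues are $8\pm2\iota\cos(\omega/2)$, and their phases vary with $\omega$. By continuity this persists under small changes of the gains. In contrast $\kappa_{ji}\equiv8$, in agreement with Theorem 4.

## 6 Conclusions

The phase criterion follows from the eigenvector relation (2), one similarity and one root count. The root count also bounds the number of exceptional values of a link parameter by $2T$. For trees with latent nodes, the support of the observed inverse density is generically the graph of open paths, and the separation and clique tests follow from that description. All results concern exact spectral densities; finite-sample guarantees are not addressed.

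## Appendix A: Illustration of rotating filters

Let $g$ be causal and absolutely summable, with $\mathsf g\ne0$ a.e. By (3),

$$N(\nu):=\det\mathsf G(T\nu)=\prod_{l=0}^{T-1}\mathsf g(\nu+2\pi l/T)$$

is again the frequency response of such a filter. If $g$ is not rotating, then $e^{-\iota\alpha}N$ is real for some $\alpha$. Its Fourier coefficients are then both conjugate symmetric and one-sided, so $N$ is a nonzero constant. This is impossible in each of the following cases.

- If $\mathsf g$ is a polynomial in $z^{-1}$ of degree $d\geq1$, then $N$ has degree $Td$.
- If $g$ is strictly causal, then the constant coefficient of $N$ is zero.
- If $\mathsf g$ vanishes somewhere on the unit circle, then so does $N$.

The last case includes the stable causal links $b_{ij}/\mathsf S_i(z)$ obtained in [1] by Tustin's method. There $\mathsf S_i$ is a nonconstant polynomial in $(1-z^{-1})/(1+z^{-1})$, so the link vanishes at $z=-1$.
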